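\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newcommand{\msl}{\{\!\!\{}
\newcommand{\msr}{\}\!\!\}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Is Geodesic Distance Matrix Enough for Learning on Surfaces?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-order graph neural networks that read only a distance matrix ($k$-DisGNNs) determine every point cloud in $\mathbb R^3$. The known proofs recover coordinates, so they do not apply to geodesic distances on a curved shape. In this work, we show that on surfaces completeness follows from topology alone. We first construct counterexamples showing that order 2 can fail on arbitrarily large samples of a fixed surface, that small samples can require order linear in the genus $g$, and that in dimension three no order works for all metrics. We then prove matching positive results, which hold for every complete Riemannian metric and every sample. 1.~Order 3 is complete on spheres and planes. 2.~Order 3 is complete on every surface once the number of points exceeds a polynomial in $g$. 3.~Order $2g+5$ is complete for samples of every size. The network receives no coordinates or mesh, and we assume no genericity, sampling density or curvature bound.
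\end{abstract}

\section{Introduction}

A simple way to make a model invariant is to give it only the pairwise distances of its input. For molecules these are Euclidean distances. For shapes that bend without stretching, such as bodies, cloth and membranes, they are the geodesic distances between points sampled from a surface \citep{elad,memolisapiro,bronstein}. In both cases the matrix comes with an arbitrary ordering of the points. A permutation-invariant network must discard this ordering while keeping everything else.

Li, Wang, Huang and Zhang \citep{li} asked whether this can be done in the Euclidean case. Ordinary message passing on distances (Vanilla DisGNN) is incomplete \citep{pozdnyakov,li}. Their $k$-F-DisGNN, which follows the folklore Weisfeiler--Leman test ($k$-FWL), is complete in $\mathbb R^3$ for $k=3$ \citep{li} and even for $k=2$ \citep{dellerose}. No fixed order is complete for general graphs \citep{cfi}, and the contrast has been attributed to the low rank of Euclidean distance data \citep{geongnn}.

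Geodesic distances have no such structure. Even on a sphere, varying the metric moves all $\binom n2$ entries independently (Proposition~\ref{prop:open}). This raises the question: can a network of small order still recover everything in a geodesic distance matrix?

In this work, we answer the question for Riemannian surfaces. We first give \textbf{counterexamples} that limit what can be hoped for. We then show that a surface restricts which distances can be \emph{equal}. Few points are equidistant from three given points, and few pairs of points can be mutually indistinguishable. These restrictions take the place of coordinates, and they yield \textbf{completeness} and \textbf{universality}. The smallest order that works for all metrics is as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Manifold & Samples & Smallest complete order\\
\hline
sphere & all & 2 or 3\\
surface of Euler genus $g$ & $n\ge\mathrm{poly}(g)$ & at most 3, which is attained\\
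surface of Euler genus $g$ & all & $\Theta(g)$ in the worst case\\
closed, dimension $\ge3$ & all & none\\
\hline
\end{tabular}
\end{center}

Thus the genus matters only for small samples. On a large sample of any surface, the order-3 model of \citep{li} is complete with no change to its architecture.

\section{Related Work}

\textbf{GNNs with Euclidean distance.} Beyond \citep{li,dellerose}, completeness in $\mathbb R^3$ is known for continuous implementations of 2-FWL \citep{hordan}, for subgraph networks \citep{geongnn}, and for message passing with vector features \citep{dym}. All these proofs use the linear structure of the ambient space. For curved spaces, M\'emoli and Needham \citep{memolineedham} study how much is determined by distributions of distances. We know of no earlier completeness theorem of bounded order for arbitrary samples of arbitrary Riemannian surfaces.

\textbf{Expressive GNNs on embedded graphs.} Planar graphs are identified by 3-FWL \citep{kps}, and by 2-FWL according to a recent preprint \citep{garcia}. Graphs of Euler genus $g$ are identified at order $4g+3$ \citep{grohekiefer}. In these results the embedded graph is the input. Our input is a complete weighted graph whose edges cross on a hidden surface, and all its weights must be recovered. We do not use these results.

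\textbf{Individualization and refinement.} We borrow several ideas from graph isomorphism. They are the treatment of very small color classes \citep{immerman}, the random choice of points that separate many others \citep{babai}, and the removal of redundant color classes, as used for example in \citep{fkv}. Our argument for large samples is related in spirit to results on association schemes with small indistinguishing number \citep{muzychuk}. The difference is that, on a surface, two points may be equidistant from almost the entire sample.

\section{Preliminaries}

\textbf{Geodesic distance graphs.} A \emph{surface} is a connected smooth 2-manifold without boundary, with a complete Riemannian metric. It has \emph{Euler genus at most $g$} if it is homeomorphic to an open subset of a closed surface of Euler characteristic at least $2-g$. Spheres, planes and cylinders have $g=0$, and a sphere with $h$ handles has $g=2h$.

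A \emph{sample} $X$ is a set of $n$ distinct points, possibly labeled, together with their geodesic distances $d$. An \emph{isomorphism} is a bijection preserving labels and distances.

We use two standard facts. First, any two points are joined by a shortest path, and every shortest path is a smooth geodesic. In particular, shortest paths \emph{do not branch}: two of equal length that share an initial segment coincide. Second, a simple graph with $v\ge3$ vertices embedded in the surface has at most $3(v-2+g)$ edges, and at most $2(v-2+g)$ if it is bipartite.

\textbf{Weisfeiler--Leman algorithms.} For $k\ge2$, $k$-FWL colors each $\boldsymbol v\in X^k$ by its labels and ordered distance matrix. It then iterates
\[
c^{r+1}(\boldsymbol v)=\Big(c^r(\boldsymbol v),\ \msl\big(c^r(\boldsymbol v[1\leftarrow w]),\dots,c^r(\boldsymbol v[k\leftarrow w])\big)\mid w\in X\msr\Big),
\]
where $\boldsymbol v[i\leftarrow w]$ has $w$ as its $i$-th entry. The output is the multiset of colors. The $k$-F-DisGNN of \citep{li} is the continuous version of this test, and we analyze it with injective updates. It \emph{identifies} $X$ if every labeled distance matrix $X'$ with the same output in all rounds is isomorphic to $X$. Here $X'$ need not come from a surface.

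Write $c$ for the stable color, padding shorter tuples by repeating their last entry. The following properties are standard \citep{cfi}, and they hold within and across $X$ and $X'$.
\begin{itemize}
\item[(W1)] The color of a tuple determines its labels, its distances, and the colors of all tuples formed from its entries.
\item[(W2)] If $c(\boldsymbol a)=c(\boldsymbol a')$, there is a bijection $w\mapsto w'$ such that every tuple of at most $k$ entries of $(\boldsymbol a,w)$ has the same color as the corresponding tuple of $(\boldsymbol a',w')$.
\end{itemize}
For $\boldsymbol a$ of length at most $k-1$, the \emph{row} of $\boldsymbol a$ is the partition of $X$ by $c(\boldsymbol a,\cdot)$. Adding entries to $\boldsymbol a$ refines its row. By (W2), $c(\boldsymbol a,x)=c(\boldsymbol a',x')$ implies
\begin{equation}\label{eq:E}
\msl(c(\boldsymbol a,w),d(x,w))\mid w\msr=\msl(c(\boldsymbol a',w'),d(x',w'))\mid w'\msr.
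\end{equation}
A point alone in its class is a \emph{singleton}. By \eqref{eq:E}, a singleton is equidistant from the points of any one class.

\section{The Incompleteness of Low-Order DisGNNs on Manifolds}

We first record why the Euclidean proofs cannot be reused.

\begin{proposition}\label{prop:open}
The distance matrices of $n$ points on Riemannian spheres contain a nonempty open subset of $\mathbb R^{\binom n2}$. In particular, they satisfy no common polynomial equation.
\end{proposition}

Vanilla DisGNN already fails on the round sphere. The icosahedral counterexample of \citep{li} lies on a sphere, where arc length and chord length determine each other. The next theorem gives counterexamples at higher orders.

\begin{theorem}\label{thm:lower}
In each case below, there are two Riemannian metrics on $M$, with an unlabeled sample of each, such that the samples are non-isomorphic and $k$-F-DisGNN cannot distinguish them at any depth.
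\begin{enumerate}
\item (\textbf{Large samples}) $M$ is the sphere with 52 handles, $k=2$, and $n=12+4N$ for any $N\ge1$.
\item (\textbf{Large genus}) $M$ is the closed orientable surface of Euler genus $g$, and $2\le k\le c_0g$ for an absolute constant $c_0>0$.
\item (\textbf{Higher dimension}) $M$ is any closed connected manifold of dimension at least 3, and $k\ge2$ is arbitrary.
\end{enumerate}
\end{theorem}

The constructions, in Appendix~\ref{app:A}, write the graphs of \citep{cfi} into geodesic distances. Giving every pair of points its own strip of surface costs genus of order $n^2$, which would prove only $k=\Omega(\sqrt g)$. To obtain a linear bound, we let geodesics cross inside sixteen flat sheets.

\section{Equal Distances on a Surface}

A network can confuse points only when distances coincide. In this section, we limit such coincidences. Throughout, the surface has Euler genus at most $g$, and
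\[
t=2g+2.
\]
The first lemma is the usual Euler count for Voronoi diagrams.

\begin{lemma}\label{lem:three}
At most $t$ points are equidistant from three given distinct points. Also, at most $t$ points have the same vector of distances to three given distinct points.
\end{lemma}

The second lemma says that ties among near neighbors are rare. For $b\in X$, list the distances to the other sample points in increasing order, with multiplicity. Let $W(b)$ consist of the other sample points whose distance from $b$ is at most the second entry.

\begin{lemma}\label{lem:near}
If $n\ge3$, then $\sum_{b\in X}|W(b)|\le13n+16g$.
\end{lemma}

The points equidistant from \emph{two} given points form a curve, which may contain most of the sample. The third lemma controls this situation. Call two disjoint pairs of points \emph{neutral} if the four distances between them are equal.

\begin{lemma}\label{lem:pairs}
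A family of pairwise neutral pairs has at most $3+3g/2$ members.
\end{lemma}

For $g=0$ the bound is attained by the three antipodal pairs of an octahedron on the round sphere. In Euclidean space, neutral pairs have orthogonal difference vectors, so their number is bounded by the dimension. Lemma~\ref{lem:pairs} replaces that argument by one about embedded graphs. The three lemmas are proved in Appendix~\ref{app:geometry}.

\section{Completeness and Universality of $k$-DisGNNs on Surfaces}

We now state the main result.

\begin{theorem}\label{thm:main}
Let $X$ be any labeled sample of $n$ points on any surface of Euler genus at most $g$. Then $k$-F-DisGNN identifies $X$ in each of the following cases.
\begin{enumerate}
\item (\textbf{Spheres and planes}) $k=3$ and $g=0$.
\item (\textbf{Large samples}) $k=3$ and $n\ge C_0(g+1)^{50}$, where $C_0$ is an absolute constant.
\item (\textbf{Moderate samples}) $k=6$ and $n\ge(2g+2)^4/6$.
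\item (\textbf{All samples}) $k=2g+5$. With $k=\lfloor7g/2\rfloor+7$, four rounds suffice.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:lower}, the order in case 2 cannot be lowered in general, and the order in case 4 is optimal up to a constant factor.

Cases 3 and 4 follow by fixing enough points that all classes have size at most two. The remaining pairs fall into components that can be swapped independently, and one more point resolves each component. At order 3 only two points can be held fixed while the others are compared. For case 2, we show that two well-chosen points leave only pairs, and that they can be \emph{exchanged} for a point of any given component without losing track of its pairs. For case 1, we show that after one point is fixed, every class with at least three points carries a canonical cycle. These cycles determine the whole structure. The proofs are in Appendices~\ref{app:exchange}--\ref{app:sphere}.

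Completeness gives universality by the usual argument \citep{chen}.

\begin{corollary}[Universality]
Fix $n$, $g$ and $k$ as in one case of Theorem~\ref{thm:main}. Let $\mathcal K$ be a compact set of $n\times n$ matrices, each arising from some surface of Euler genus at most $g$. Every continuous permutation-invariant function on $\mathcal K$ is a uniform limit of $k$-F-DisGNNs with continuous component functions.
\end{corollary}

\begin{proof}
These networks form an algebra containing the constants. On two given inputs only finitely many values occur, so continuous functions can reproduce any finite number of rounds of $k$-FWL. The algebra therefore separates the points of $\mathcal K$ modulo permutations, and the Stone--Weierstrass theorem applies.
\end{proof}

In higher dimension the order must depend on the metric. With that dependence allowed, an elementary argument (Appendix~\ref{app:fixed}) gives the following.

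\begin{proposition}\label{prop:fixed}
For every closed connected Riemannian manifold there is a $k$ such that $k$-F-DisGNN identifies all its samples.
\end{proposition}

\section{Conclusions and Limitations}

\textbf{Conclusions.} The geodesic distance matrix is enough for learning on smooth surfaces. Order 3 is complete for all samples in genus zero and for all large samples in every genus, whatever the metric. The worst case over all sample sizes requires order $\Theta(g)$. Dimension two is the last in which topology alone bounds the order.

\textbf{Limitations.} We do not decide whether order 2 suffices on spheres. The threshold in case 2 of Theorem~\ref{thm:main} is far too large for practical use, and we prove a constant bound on depth only in case 4. The results concern exact distances and give no stability estimate. Finally, shortest paths can branch along a boundary or at a saddle vertex of a polyhedral mesh. Lemma~\ref{lem:three} then fails, and we leave these cases open.

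\begin{thebibliography}{99}
\bibitem{li} Z. Li, X. Wang, Y. Huang, M. Zhang. Is distance matrix enough for geometric deep learning? NeurIPS, 2023. arXiv:2302.05743.
\bibitem{elad} A. Elad, R. Kimmel. On bending invariant signatures for surfaces. IEEE TPAMI, 2003.
\bibitem{memolisapiro} F. M\'emoli, G. Sapiro. A theoretical and computational framework for isometry invariant recognition of point cloud data. Found. Comput. Math., 2005.
\bibitem{bronstein} M. Bronstein, J. Bruna, Y. LeCun, A. Szlam, P. Vandergheynst. Geometric deep learning: going beyond Euclidean data. IEEE Signal Process. Mag., 2017.
\bibitem{pozdnyakov} S. Pozdnyakov, M. Ceriotti. Incompleteness of graph neural networks for points clouds in three dimensions. arXiv:2201.07136, 2022.
\bibitem{dellerose} V. Delle Rose, A. Kozachinskiy, C. Rojas, M. Petrache, P. Barcel\'o. Three iterations of $(d-1)$-WL test distinguish non-isometric clouds of $d$-dimensional points. NeurIPS, 2023.
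\bibitem{cfi} J.-Y. Cai, M. F\"urer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.
\bibitem{geongnn} Z. Li, X. Wang, S. Kang, M. Zhang. On the completeness of invariant geometric deep learning models. ICLR, 2025.
\bibitem{hordan} S. Hordan, T. Amir, N. Dym. Weisfeiler Leman for Euclidean equivariant machine learning. ICML, 2024.
\bibitem{dym} N. Dym, T. Amir, G. C. Dang, C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384, 2026.
\bibitem{memolineedham} F. M\'emoli, T. Needham. Distance distributions and inverse problems for metric measure spaces. Stud. Appl. Math., 2022.
\bibitem{kps} S. Kiefer, I. Ponomarenko, P. Schweitzer. The Weisfeiler--Leman dimension of planar graphs is at most 3. J. ACM, 2019.
\bibitem{garcia} A. Garc\'ia, P. Montealegre, M. R\'ios-Wilson, J. Valenzuela. The Weisfeiler--Leman dimension of planar graphs is two. arXiv:2612.02788, 2026.
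\bibitem{grohekiefer} M. Grohe, S. Kiefer. A linear upper bound on the Weisfeiler--Leman dimension of graphs of bounded genus. ICALP, 2019.
\bibitem{immerman} N. Immerman, E. Lander. Describing graphs: a first-order approach to graph canonization. Complexity Theory Retrospective, 1990.
\bibitem{babai} L. Babai. On the order of uniprimitive permutation groups. Ann. of Math., 1981.
\bibitem{fkv} F. Fuhlbr\"uck, J. K\"obler, O. Verbitsky. Identifiability of graphs with small color classes by the Weisfeiler--Leman algorithm. SIAM J. Discrete Math., 2021.
\bibitem{muzychuk} M. Muzychuk, I. Ponomarenko. On pseudocyclic association schemes. Ars Math. Contemp., 2012.
\bibitem{chen} Z. Chen, S. Villar, L. Chen, J. Bruna. On the equivalence between graph isomorphism testing and function approximation with GNNs. NeurIPS, 2019.
\bibitem{furer} M. F\"urer. Weisfeiler--Lehman refinement requires at least a linear number of iterations. ICALP, 2001.
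\bibitem{dawar} A. Dawar, D. Richerby. The power of counting logics on restricted classes of finite structures. CSL, 2007.
\bibitem{grohemarx} M. Grohe, D. Marx. On tree width, bramble size, and expansion. J. Combin. Theory B, 2009.
\bibitem{chvatal} V. Chv\'atal, L. Lov\'asz. Every directed graph has a semi-kernel. Hypergraph Seminar, 1974.
\bibitem{toussaint} G. Toussaint. The relative neighbourhood graph of a finite planar set. Pattern Recognition, 1980.
\end{thebibliography}

\appendix

\section{Counterexamples}\label{app:A}

\subsection{From Weighted Graphs to Riemannian Metrics}

\begin{lemma}\label{lem:realize}
Let $H$ be a finite connected graph with positive edge lengths, embedded in a closed oriented surface $M$. Call some of its vertices terminals. Suppose that:
\begin{itemize}
\item any two terminals are joined by a unique shortest path, their route;
\item the routes partition the edges;
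\item every other vertex has degree four and is a crossing of two routes.
\end{itemize}
Then $M$ has a Riemannian metric, flat near $H$, in which every route is a shortest path of its given length. The directions of the routes at each terminal can be prescribed, subject to their cyclic order. For points sufficiently close to two terminals, possibly the same one, the distance is the Euclidean distance obtained by unfolding the route into the plane.
\end{lemma}

\begin{proof}
Replace each vertex by a flat disc of radius $r$, and each edge by a flat strip much narrower than $r$. Attach the strips in the prescribed directions, with right angles at crossings, so that the center-to-center lengths are the edge lengths $\ell_e$. This gives a flat metric on a regular neighborhood $\Omega$ of $H$, in which routes are straight.

Multiply this metric by a smooth factor that is at least 1, equals 1 near $H$, and is very large on a collar of $\partial\Omega$. Extend the result to $M$. If the factor is large enough, shortest paths between points near terminals stay in $\Omega$.

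A path homotopic in $\Omega$ to a route unfolds to a planar path with the same endpoints, so it is no shorter than the straight segment. Any other path traverses the strips of a different non-backtracking walk of $H$, at cost at least $\ell_e-2r$ for each edge. All such walks are longer than the route by a fixed factor. For small $r$ these paths are therefore longer by a positive margin, which persists when the endpoints move slightly.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:open}]
Draw all segments between $n$ generic points of the plane, and make each crossing a vertex. Each segment is the unique shortest path between its ends. This remains true if we change the length of one edge on each segment, independently and slightly. Apply Lemma~\ref{lem:realize} on the sphere.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We recall the construction of \citep{cfi}, in the form of \citep{furer}. Let $G$ be a connected cubic graph. For each vertex $v$, let $F_v$ consist of the four vectors $\alpha\in\mathbb F_2^3$ of even weight, with coordinates indexed by the edges at $v$. For each edge $e=vw$, join $\alpha\in F_v$ to $\beta\in F_w$ if $\alpha_e+\beta_e=\tau_e$, and color $F_v$ by $v$. Take $\tau=0$ for one graph, and let $\tau$ be the indicator of a single edge for the other.

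These two colored graphs are non-isomorphic, and $k$-FWL does not distinguish them if $G$ has treewidth greater than $k$ \citep{cfi,dawar}. The graph $K_4$ has treewidth 3, and cubic expanders on $N$ vertices have treewidth $\Omega(N)$ \citep{grohemarx}.

\textbf{Higher dimension.} Give each pair of vertices a length in $[1,3/2]$ that encodes their two colors and their adjacency injectively. The two resulting matrices are non-isomorphic and $k$-FWL-equivalent, and all their triangle inequalities are strict. Embed the complete graph in a coordinate ball of $M$ without crossings. The proof of Lemma~\ref{lem:realize}, with flat balls and tubes in place of discs and strips, realizes each matrix.

\textbf{Large samples.} Use the same lengths for $G=K_4$, which gives sixteen terminals, and let $F_0$ be one of the four classes. Let $H=K_{16}$.

At each $\alpha\in F_0$, choose a reference axis. In each other class $F_v$, two terminals are adjacent to $\alpha$ in the colored graph and two are not. Send the first two routes in directions $\pm\theta_{v,1}$ and the other two in directions $\pm\theta_{v,0}$. Send the route to $\alpha'\in F_0$ in direction $\theta_{\alpha+\alpha'}$. These nine angles are fixed distinct numbers in $(0,\pi)$. Choose any directions at the other terminals.

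The resulting cyclic orders embed $H$ in an orientable surface with at most $\lfloor(120-16+1)/2\rfloor=52$ handles. Add handles if needed, and apply Lemma~\ref{lem:realize}. Now replace each $\alpha\in F_0$ by $N$ points $(\alpha,j)$ on its axis, at distinct tiny offsets $h_j$. The new distances have the forms
\[
|h_j-h_{j'}|,\qquad|\ell-h_je^{i\theta_{v,b}}|,\qquad|\ell-(h_j+h_{j'})e^{i\theta_{\alpha+\alpha'}}|,
\]
where $\ell$ is the length of the relevant route and $b\in\{0,1\}$ records adjacency.

The stable 2-FWL color of $(\alpha,\alpha')$ determines $\alpha+\alpha'$, since $\alpha_e=\alpha'_e$ exactly when they have the same neighbors across $e$. So each new distance is determined by the old stable color and the indices $j,j'$. The bijections in (W2) lift to the new samples by keeping these indices fixed. Hence the samples are 2-FWL-equivalent. For tiny offsets, an isomorphism between them would preserve the clusters and induce an isomorphism of the two sixteen-point matrices, which is impossible.

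\textbf{Large genus.} Let $G$ be a cubic expander on $\{1,\dots,N\}$, and write $F_i=\{(i,1),\dots,(i,4)\}$. Choose generic points $p_1,\dots,p_N$ in the plane, ordered from left to right.

For each $(\alpha,\beta)\in\{1,\dots,4\}^2$, take a separate planar drawing of all segments $p_ip_j$, with crossings made into vertices. Split each $p_i$ into a vertex carrying its rightward segments and a vertex carrying its leftward segments. Identify the first with the terminal $(i,\alpha)$ and the second with $(i,\beta)$. For $i<j$, this sheet thus contains a route from $(i,\alpha)$ to $(j,\beta)$. Finally, join the terminals within each $F_i$ by six edges of a common length, smaller than every other edge length.

Each identification and each added edge costs at most one handle. There are at most $28N$ identifications and $6N$ added edges, so the Euler genus is at most $68N$.

Every route is a unique shortest path. This is clear within $F_i$. A walk from $(i,\alpha)$ to $(j,\beta)$ of length at most $|p_i-p_j|$ must project to the segment $p_ip_j$ and use no added edge. It cannot change sheets along the open segment, so it is the route.

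Lengthen one edge of a route by a small $\eta$ whenever its ends are adjacent in the colored graph, and apply Lemma~\ref{lem:realize}. The distances depend only on colors and adjacency, so the two samples are $k$-FWL-equivalent whenever $k$ is less than the treewidth of $G$. An isomorphism between the samples would permute the sets $F_i$. It would fix each of them, since the numbers $|p_i-p_j|$ are distinct, and it would then preserve adjacency, which is impossible. Take $N$ to be the largest even integer at most $g/68$, and add handles if needed. \qed

\section{Proofs}

\subsection{Proofs of Lemmas~\ref{lem:three}, \ref{lem:near} and \ref{lem:pairs}}\label{app:geometry}

Let $S$ be a finite set of \emph{sites}. For a point $y$, let $\nu(y)\subseteq S$ be its set of nearest sites.

\begin{lemma}\label{lem:voronoi}
Let $V$ be a nonempty finite set of points, each with at least two nearest sites. Choose a shortest path from each $y\in V$ to each site in $\nu(y)$. These paths form an embedded bipartite graph. Consequently,
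\[
\sum_{y\in V}(|\nu(y)|-2)\le2|S|+2g-4.
\]
\end{lemma}

\begin{proof}
Let $p\ne y$ lie on the path from $y$ to $x\in\nu(y)$. Follow this path to $p$, and continue along any shortest path from $p$ to $S$. The result is a shortest path from $y$ to $S$. Since shortest paths do not branch, it is the original path. So $p$ has a unique nearest site and a unique shortest path to it. In particular, $p\notin V$. Clearly no site is interior to a chosen path either.

If two chosen paths meet at an interior point, they agree from there on. They therefore lie on one geodesic, and the starting point of the shorter lies on the longer. Hence they coincide. The inequality is the edge bound for embedded bipartite graphs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
For the first claim, take the three points as $S$. For the second, let $S$ consist of $m\ge2$ points with the same distance vector, and let $V$ consist of the three given points. Then $3(m-2)\le2m+2g-4$.
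\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
Put each sample point into $S$ independently with probability $1/2$. The farthest points of $W(b)$ from $b$ number at least $|W(b)|-1$. With probability at least $1/4$, both $b$ and the remaining point of $W(b)$, if any, lie outside $S$. In that event, all those farthest points that lie in $S$ belong to $\nu(b)$. Therefore
\[
\mathbb E\max(|\nu(b)|-2,0)\ge\tfrac14\Big(\tfrac{|W(b)|-1}{2}-2\Big)=\tfrac{|W(b)|-5}{8}.
\]
By Lemma~\ref{lem:voronoi}, the left sides sum to at most $\mathbb E(2|S|+2g)=n+2g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
Let the pairs be $Q_1,\dots,Q_N$ with $N\ge3$, and let $d_{ij}$ be the common distance between $Q_i$ and $Q_j$. Choose a shortest path between any two points in different pairs.

\textbf{Step 1: when paths can meet.} A path from $x\in Q_i$ to $y\in Q_j$ has no point $z$ of any pair in its interior. If $z\in Q_i\cup Q_j$, this would contradict neutrality directly. Otherwise, turning at $z$ towards the other point of $Q_j$ would give a branching shortest path.

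It follows that distinct chosen paths cannot overlap, since both ends of an overlap would be endpoints of both paths. So if paths $xy$ and $zw$ meet at an interior point, they cross transversally. Switching paths there creates corners, and hence
\[
d(x,y)+d(z,w)>\max\{d(x,z)+d(y,w),\ d(x,w)+d(y,z)\}.
\]
If $x$ and $z$ belonged to the same pair, the left side would equal $d(x,w)+d(y,z)$. By symmetry, the endpoints lie in four different pairs, and their indices satisfy
\begin{equation}\label{eq:cross}
d_{ij}+d_{kl}>\max\{d_{ik}+d_{jl},\ d_{il}+d_{jk}\}.
\end{equation}

\textbf{Step 2: a graph without crossings.} On $\{2,\dots,N\}$, put $\omega_{ij}=d_{ij}-d_{1i}-d_{1j}$, and take a minimum spanning tree $T$ for $\omega$. Add all edges from the index 1. This gives $2N-3$ edges, and we claim that no two satisfy \eqref{eq:cross}.

For $ij\in T$ and an edge $1k$, inequality \eqref{eq:cross} says that $\omega_{ij}>\max(\omega_{ik},\omega_{jk})$. This is impossible for an edge of a minimum spanning tree. For $ij,kl\in T$, inequality \eqref{eq:cross} also holds with $\omega$ in place of $d$. Delete both edges, naming their ends so that $j$ and $k$ remain connected. Adding $ik$ and $jl$ then gives a lighter spanning tree.

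Replacing each edge by its four paths thus embeds a simple graph with $2N$ vertices and $4(2N-3)$ edges. Hence $8N-12\le3(2N-2+g)$, which is the claim.
\end{proof}

\subsection{An Exchange Lemma, and Cases 3 and 4 of Theorem~\ref{thm:main}}\label{app:exchange}

From now on, $X'$ has the same $k$-FWL output as $X$. Suppose that the row of a tuple $\boldsymbol a$ has classes of size at most two, and call its two-point classes \emph{pairs}. By \eqref{eq:E}, the distances between two pairs form a matrix $\left(\begin{smallmatrix}\alpha&\beta\\\beta&\alpha\end{smallmatrix}\right)$. Link the pairs if $\alpha\ne\beta$. A \emph{component} $K$ is the union of the pairs in a connected component of this link graph. Every point outside $K$ is equidistant from the two points of each pair in $K$.

A tuple of length at most $k-1$ is \emph{aligned} with $K$ if each pair in $K$ is a union of classes of its row.

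\begin{lemma}\label{lem:exchange}
Suppose that for each component $K$ there is a sequence $\boldsymbol a=\boldsymbol a_0,\dots,\boldsymbol a_r$ of tuples aligned with $K$, such that consecutive tuples together contain at most $k$ points and $\boldsymbol a_r$ contains a point of $K$. Then $X\cong X'$.
\end{lemma}

\begin{proof}
Choose $\boldsymbol a'$ with $c(\boldsymbol a')=c(\boldsymbol a)$. For each class $Q$ in the row of $\boldsymbol a$, let $Q'$ be the corresponding class in $X'$. By \eqref{eq:E}, any bijection sending each $Q$ to $Q'$ preserves labels and all distances not internal to a component. So it suffices to find, for each $K$ separately, a distance-preserving map that sends each pair $Q\subseteq K$ to $Q'$.

Using (W2), choose $\boldsymbol a'_1,\dots,\boldsymbol a'_r$ successively so that the combined tuple of $\boldsymbol a_i,\boldsymbol a_{i+1}$ has the same color as that of $\boldsymbol a'_i,\boldsymbol a'_{i+1}$. We claim that every bijection matching the row colors of $\boldsymbol a_i$ and $\boldsymbol a'_i$ sends each pair $Q\subseteq K$ to $Q'$.

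This holds for $i=0$. By (W2), some bijection matches both the $i$-th rows and the $(i+1)$-st rows, and by induction it sends $Q$ to $Q'$. Since $Q$ is a union of classes of the $(i+1)$-st row, so does every bijection matching those rows.

In the row of $\boldsymbol a_r$, one pair of $K$ consists of singletons. If a pair consists of singletons, then so does every pair linked to it, by \eqref{eq:E} and alignment. So all points of $K$ are singletons. By \eqref{eq:E}, matching them by color preserves their distances.
\end{proof}

In particular:
\begin{equation}\label{eq:spare}
\text{if a tuple of length at most $k-2$ has row classes of size at most two, then $X\cong X'$.}
\end{equation}
Indeed, we can use the sequence $\boldsymbol a,(\boldsymbol a,p)$ for any $p\in K$.

\textbf{Case 3.} Choose four sample points independently and uniformly. By Lemma~\ref{lem:three}, the expected number of triples from which all four are equidistant is at most $\binom n3(t/n)^4<t^4/(6n)\le1$. So some choice leaves no class with three or more points, and \eqref{eq:spare} applies with $k=6$.

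\textbf{Case 4.} Choose any $t+1$ distinct sample points, or all of them if there are fewer. By Lemma~\ref{lem:three}, at most two points share a vector of distances to the chosen ones. So \eqref{eq:spare} applies with $k=t+3=2g+5$.

For the bound on rounds, consider the pairs that share such a vector. Draw an arc $Q\to\widetilde Q$ if some point of $Q$ is not equidistant from the two points of $\widetilde Q$. Every finite digraph has an independent set from which every vertex is reachable in at most two steps \citep{chvatal}. The pairs in this set are pairwise neutral, so there are at most $3+3g/2$ of them.

Add one point of each to the chosen points, obtaining a tuple $\boldsymbol a$ of length at most $\lfloor7g/2\rfloor+6$. After two rounds, the colors of the tuples $(\boldsymbol a,x)$ are all different. The third round records the distances from $x$ to all points under these distinct names. The fourth collects these records, and so determines $X$. \qed

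\subsection{Case 2 of Theorem~\ref{thm:main}}\label{app:large}

Let $k=3$ and put
\[
q=2g+3,\qquad\delta=\frac1{2048q^3},\qquad s=t\Big(\frac{42}\delta\Big)^2,\qquad\varepsilon=\frac\delta{3s},\qquad z=\frac{6t}{\varepsilon^2\delta}.
\]
We assume $n\ge4qtz^2$, a bound of order $q^{50}$. Note that $1/\varepsilon$ is an integer.

\textbf{Step 1: most rows have small classes.} By Lemma~\ref{lem:near}, $\sum_b|W(b)|\le14n$. So $|W(b)|\le42/\delta$ for all but $\delta n/3$ points $b$. For such a point, fix distinct $u,v\in W(b)$.

By \eqref{eq:E}, the points in one class of the row of $b$ have the same distance to $b$ and the same multiset of distances to $W(b)$. They therefore have at most $|W(b)|^2$ different distance vectors to $(b,u,v)$. By Lemma~\ref{lem:three}, every class of this row has at most $s$ points.

\textbf{Step 2: good points.} Call $p\in X$ \emph{good} if there is a partial map $y\mapsto y^p\ne y$ with the following properties.
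\begin{itemize}
\item[(i)] Whenever it is defined, $y^p$ is a singleton in the row of $(p,y)$.
\item[(ii)] For all but $\delta n^2$ pairs $(b,y)$, the class of $y$ in the row of $(p,b)$ is contained in $\{y,y^p\}$. If $y^p$ is undefined, this set means $\{y\}$.
\end{itemize}
We call the pairs that violate the containment in (ii) \emph{exceptional}.

\begin{lemma}\label{lem:good}
Let $P$ be a union of classes of the point coloring $x\mapsto c(x)$, with $|P|\ge z$. Then one of these classes consists of good points.
\end{lemma}

\begin{proof}
Let $B(y,y')$ be the set of points of $P$ equidistant from $y$ and $y'$. Call $y'\ne y$ a \emph{rival} of $y$ if $|B(y,y')|\ge\varepsilon|P|$. By (W2), the color $c(y,y')$ determines whether this holds.

For fixed $y$, any two of the sets $B(y,y')$ share at most $t$ points, by Lemma~\ref{lem:three}. If $y$ had $2/\varepsilon$ rivals, their sets would cover more than $2|P|-2t/\varepsilon^2\ge|P|$ points. So $y$ has fewer rivals than that, and at most $2t/\varepsilon^2\le\delta|P|/3$ points lie in two of their sets.

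If $p$ lies in $B(y,y')$ for exactly one rival $y'$, put $y^p=y'$. Property (i) holds, because $c(p,y,y')$ determines both conditions on $y'$.

Choose $(p,b,y)\in P\times X\times X$ uniformly. The pair $(b,y)$ can be exceptional for $p$ only in one of three events:
\begin{itemize}
\item the row of $b$ has a class with more than $s$ points;
\item it has none, but $p\in B(y,y')$ for a non-rival $y'\ne y$ in the class of $y$ in that row;
\item $p\in B(y,y')$ for two rivals $y'$.
\end{itemize}
Their probabilities are at most $\delta/3$, $s\varepsilon=\delta/3$ and $\delta/3$. So some $p\in P$ satisfies (ii).

By (W2), $c(p,b,y)$ determines whether $(b,y)$ is exceptional for $p$. Hence $c(p)$ determines the number of exceptional pairs, and the whole class of $p$ is good.
\end{proof}

\textbf{Step 3: good points create singletons.}

\begin{lemma}\label{lem:singletons}
Let $p$ be good, $U\subseteq X$ and $D\ge0$. Let $B$ be the set of $b\in U$ for which the row of $(p,b)$ has at most $D$ singletons in $U$. Then
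\[
|B|\le q(2D+1)+\frac n{32q}.
\]
\end{lemma}

\begin{proof}
Join distinct $b,y\in B$ if, in at least one of the two orders, $(b,y)$ is exceptional or $y$ is a singleton in the row of $(p,b)$. This graph has at most $\delta n^2+D|B|$ edges.

Suppose that $b$ and $y$ are not joined. In the row of $(p,b)$, the set $\{y,y^p\}$ is then a two-point class. Likewise, $\{b,b^p\}$ is a two-point class in the row of $(p,y)$. By (i), each of these pairs consists of singletons in the other row. So the two pairs are disjoint and neutral.

By Lemma~\ref{lem:pairs}, every independent set has at most $q$ vertices. Tur\'an's theorem gives
\[
|B|^2\le q\big(2\delta n^2+(2D+1)|B|\big).
\]
Hence $|B|\le q(2D+1)+n\sqrt{2q\delta}$, and $\sqrt{2q\delta}=1/(32q)$.
\end{proof}

\textbf{Step 4: the exchange.} Lemma~\ref{lem:good} with $P=X$ gives a good point $a$. Lemma~\ref{lem:singletons} with $U=X$ and $D=n/(4q)$ gives a point $b$ such that the row of $(a,b)$ has more than $n/(4q)\ge tz^2$ singletons. By Lemma~\ref{lem:three}, all its classes have size at most two.

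Fix a component $K$ of this row and put $U=X\setminus K$, so that $|U|>n/(4q)$. Let $P$ be the union of the classes of the point coloring that meet $K$. We find $p\in K$ and $b_2\in U$ such that $(a,b_2)$ and $(p,b_2)$ are both aligned with $K$.

\emph{Suppose that $|P|<z$.} Fewer than $z^2$ triples consist of a pair in $K$ and a third point of $P$. Since $|U|>tz^2$, some $b_2\in U$ is equidistant from none of these triples. It is equidistant from the two points of each pair in $K$, so $b_2$ alone is aligned with $K$. The same is then true of $(a,b_2)$, and of $(p,b_2)$ for any $p\in K$.

\emph{Suppose that $|P|\ge z$.} By Lemma~\ref{lem:good}, there is a good point $p\in K$. Apply Lemma~\ref{lem:singletons} to both $a$ and $p$, with $D=t$. Since
\[
2q(2t+1)+\frac n{16q}<\frac n{4q},
\]
some $b_2\in U$ gives more than $t$ singletons in $U$ in each of the rows of $(a,b_2)$ and $(p,b_2)$. Suppose that, in one of these rows, a point of a pair $Q\subseteq K$ shared its class with a point $x\notin Q$. All those singletons would be equidistant from the three points of $Q\cup\{x\}$, contrary to Lemma~\ref{lem:three}. So both tuples are aligned with $K$.

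In either case, the sequence $(a,b),(a,b_2),(p,b_2)$ satisfies Lemma~\ref{lem:exchange}. \qed

\subsection{Case 1 of Theorem~\ref{thm:main}}\label{app:sphere}

Let $g=0$ and $k=3$. Fix $a\in X$ and $a'\in X'$ of the same color. Call the classes in the row of $a$ \emph{fibers}. By \eqref{eq:spare}, we may assume that some fiber has at least three points.

Put $\kappa(x,y)=c(a,x,y)$, and define $\kappa$ on $X'$ using $a'$. We construct a bijection that preserves $\kappa$. Call a relation \emph{definable} if it is a union of $\kappa$-colors. We use the following consequences of (W2).
\begin{itemize}
\item Each color $R$ lies in $C\times D$ for two fibers $C,D$. The set $R(y)$ of $R$-neighbors has the same positive size for all $y\in C$, called the \emph{valency} of $R$.
\item The color $\kappa(x,y)$ determines the number of $w$ with prescribed $\kappa(x,w)$ and $\kappa(w,y)$. It therefore determines the graph distance from $x$ to $y$ in any definable graph.
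\item All these numbers agree in $X$ and $X'$. A property of points expressed through them holds on a whole fiber or nowhere on it.
\end{itemize}

\textbf{Step 1: every fiber $C$ with $|C|\ge3$ carries a definable cycle.} Join $x,y\in C$ if no $z\in C$ satisfies $\max(d(z,x),d(z,y))<d(x,y)$. This is the relative neighborhood graph \citep{toussaint}. It is definable and hence regular. It is connected, because it contains a minimum spanning tree. Draw its edges as shortest paths, and use $C$ as the set of sites.

An interior point $p$ of an edge $xy$ has $\nu(p)\subseteq\{x,y\}$. Indeed, any other nearest site $z$ would satisfy
\[
d(x,z)\le d(x,p)+d(p,z)\le d(x,y).
\]
Equality throughout would give a branching shortest path. So $d(x,z)<d(x,y)$, and similarly $d(y,z)<d(x,y)$, a contradiction.

In particular, no site is interior to an edge, and two edges with a common interior point have a common endpoint. Two shortest paths from one point that meet at an interior point of both lie on one geodesic. Two such edges therefore coincide.

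Now add the paths of Lemma~\ref{lem:voronoi} for any finite set of points $v$ whose sets $\nu(v)$ are not contained in an edge. No such $v$ lies on an edge. Suppose that one of the added paths met an edge at an interior point $p$. The shortest path from $p$ to $C$ is unique, so the two would overlap. Then $v$ would lie on the edge, or a site would be interior to the added path, and both are impossible. So the combined graph is planar.

We may take $v=a$, since $\nu(a)=C$. Hence the graph on $C$ is outerplanar and has a vertex of degree at most two. Being connected and regular, it is a cycle.

\textbf{Step 2: rows restricted to a cycle.} \emph{Let $y$ lie in a fiber $D$ with $|D|\ge2$, and let $C$ be a fiber with $m\ge3$ points. The row of $(a,y)$ partitions $C$ into singletons, or into the orbits of a reflection of its cycle.}

By (W2), the row color of a vertex of the cycle determines the multiset of colors of its two neighbors. So the colors of two consecutive vertices determine the entire coloring. It follows that the classes are the orbits of the group $H_y$ of color-preserving symmetries of the cycle. It also follows that the groups $H_y$, for $y\in D$, are conjugate.

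We must show that $H_y$ contains no nontrivial rotation. This is clear if $D=C$. Otherwise, suppose that it contains one. Then for every $y\in D$, the set $\nu(y)\subseteq C$ is invariant under a nontrivial rotation, and so is not contained in an edge.

By Step 1, the paths from $D$ to their nearest sites all lie in the face bounded by $C$ of the wheel on $C\cup\{a\}$, and they do not cross. For distinct $y,y_2\in D$, the set $\nu(y_2)$ therefore lies in a closed arc between consecutive points of $\nu(y)$. This arc has at most $m/2$ edges. Rotational invariance then forces $\nu(y)$ and $\nu(y_2)$ to be the same antipodal pair. But every point of $C$ is a nearest site for equally many points of $D$, which contradicts $m\ge3$.

\textbf{Step 3: two ways to build color-preserving maps.} First, suppose that a color of valency one defines a map $f:C\to D$ between distinct fibers. This map is onto, and it has a counterpart $f'$ in $X'$. Any $\kappa$-preserving bijection $\varphi$ on a union of fibers that includes $C$ but not $D$ extends to $D$ by
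\[
\varphi(f(x))=f'(\varphi(x)).
\]
Indeed, $\kappa(x,w)$ determines $\kappa(f(x),w)$, and $\kappa(x,x_2)$ determines $\kappa(f(x),f(x_2))$, including whether these two points are equal.

Second, suppose that a union of fibers carries a definable spanning cycle. Its counterpart in $X'$ is a cycle of the same length. Match an ordered edge with one of the same color, and extend to an isomorphism $\varphi$ of the cycles.

A vertex of a cycle is determined by its graph distances to two consecutive vertices. So whenever $\varphi$ preserves the color of an ordered edge $(x,y)$, the bijection that (W2) gives for $(a,x,y)$ agrees with $\varphi$ on the cycle. Then $\varphi$ preserves $\kappa(x,w)$ and $\kappa(y,w)$ for every $w$ on the cycle, including the color of the next edge. By induction, $\varphi$ preserves $\kappa$.

\textbf{Step 4: the remaining fibers.} By the first part of Step 3, we may repeatedly delete a fiber that is the image of another remaining fiber under a color of valency one. A fiber with $m\ge3$ points survives. If it is the only one, the second part of Step 3 finishes the proof.

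Otherwise, by Step 2, all colors between distinct remaining fibers have valency two in both directions. All remaining fibers therefore have size $m$. For two of them, $C$ and $D$, each $y\in C$ partitions $D$ by a reflection without fixed vertices. Such a reflection has an edge as an orbit. So we can fix a color $R\subseteq C\times D$ for which every $R(y)$ is an edge of the cycle on $D$.

Each point of $D$ has two $R$-neighbors in $C$. Whether they give the same edge is constant over $D$, so there are two possibilities.
\begin{itemize}
\item[(A)] Every edge of $D$ equals $R(y)$ for exactly one $y$.
\item[(B)] The edges $R(y)$ form a definable perfect matching of $D$, and each arises from two points $y$.
\end{itemize}

\emph{Suppose that (A) holds for some $(C,D)$.} The cycle on $D$ then has no definable perfect matching, since one would split the fiber $C$. A third fiber $C_2$ would thus also satisfy (A) with $D$. Pairing the points of $C$ and $C_2$ that give the same edge would be a definable bijection, which we have excluded. So only $C$ and $D$ remain. The relation $R$ forms a spanning cycle on their union, and Step 3 finishes the proof.

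\emph{Suppose that (B) holds for all $(C,D)$.} For $x\in D$, both $x$ and its mate in the matching are singletons in the row of $(a,x)$. By Step 2, all points of $D$ are singletons. The two-point classes of this row in $C$ are therefore the sets $\{y:R(y)=e\}$, for matching edges $e$.

These sets are the orbits of a reflection, so one of them is an edge of $C$. They form a definable partition of $C$, so all of them are edges. This forces $m=4$.

Each remaining fiber is thus a 4-cycle with two definable perfect matchings. Regard each matching as a two-element set of edges. A point of the fiber is specified by choosing one edge from each matching, and the color of two points in the fiber records which of these choices agree. Between two fibers there are exactly two colors. They record agreement or disagreement under a bijection between one matching of the first fiber and one of the second.

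These bijections are closed under composition. Suppose that the same matching of $D$ is identified with matchings of two other fibers $C$ and $C_2$. For $y\in C$ and $y_2\in C_2$, the color $\kappa(y,y_2)$ determines whether they select the same edge of $D$. So the two colors between $C$ and $C_2$ describe the composite bijection, and they do so in the same way in $X$ and $X'$.

The matchings therefore fall into groups of mutually identified ones, with at most one matching from each fiber in a group. In each group, choose a bijection from one matching to its counterpart in $X'$, and transport it to the others. The induced bijections of the fibers preserve $\kappa$. Step 3 extends them over the deleted fibers, in reverse order of deletion. Since $\kappa$ determines labels and distances, $X\cong X'$. \qed

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

Cover the manifold by finitely many small normal charts with convex images. Choose them so that, on each, $d^2$ is smooth and $-\frac12\partial_x\partial_yd^2$ is within $1/4$ of the identity in operator norm. Let $\lambda$ be a Lebesgue number of the cover. Partition the manifold into finitely many cells of diameter less than $\lambda/2$. Also partition the unit vectors into finitely many sets, within each of which all inner products are at least $1/2$.

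Give each ordered pair $(x,x')$ of distinct points a type. If $d(x,x')\ge\lambda$, its type is the cell of $x$. Otherwise, its type consists of a chart containing both points and the set containing the direction of $x'-x$.

If $(x,x')$ and $(y,y')$ have the same type, then $y$ or $y'$ is not equidistant from $x$ and $x'$. For the first kind of type, $d(y,x)<\lambda/2<d(y,x')$. For the second, integrating the mixed derivative gives
\[
d^2(x,y')+d^2(x',y)-d^2(x,y)-d^2(x',y')\ge\tfrac12|x'-x|\,|y'-y|>0.
\]

Given a sample, choose one pair of each type that occurs in it. The number of chosen points is bounded in terms of the Riemannian manifold, and their row consists of singletons. Statement \eqref{eq:spare}, whose proof uses no geometry, completes the proof. \qed

\end{document}
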